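\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\Mset}{\langle M\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\LARGE \bf
A rank--nullity proof of the optimality certificate
for path-complete graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The joint spectral radius (JSR) decides whether a switched linear system is
stable for every switching signal. Path-complete graphs bound it from above
through an optimization problem with one matrix inequality per edge. Ninite
and Jungers proved that this bound is exact when, at an optimal solution, at
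most one tight edge leaves each node. In this paper, we give a short and
self-contained proof of their theorem. The hypothesis turns the search for an
improving direction into a square linear system. At an optimum this system has
no solution, so it is singular, and any nonzero element of its kernel shows
that the bound does not exceed the JSR. The proof uses no graph decomposition,
no converse Lyapunov theorem and no semidefinite duality.
\end{abstract}

\section{INTRODUCTION}

A switched linear system updates its state at each step with a matrix chosen
from a finite set. A basic question about such a system is whether its
trajectories tend to zero however the choices are made. The answer is governed
by the \emph{joint spectral radius} (JSR) of Rota and Strang~\cite{rota}, a
quantity that is hard even to approximate~\cite{tsitsiklis}. The
monograph~\cite{jungers} gives a general account.

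The \emph{path-complete framework} of Ahmadi, Jungers, Parrilo and
Roozbehani~\cite{ahmadi} produces computable upper bounds on the JSR. One
places a quadratic form on each node of a labeled graph, imposes a Lyapunov
inequality on each edge, and minimizes the growth rate that these inequalities
allow. As the result may be conservative, one would like to recognize when it
is exact.

Ninite and Jungers~\cite[Theorem~4]{ninite} recently gave such a test, which
serves as the stopping rule of their graph lifting algorithm: the bound equals
the JSR if, at an optimal solution, no node has two outgoing \emph{tight}
edges. Their proof has four stages. The non-tight edges are deleted without
changing the optimal value (their Proposition~1). The strongly connected
components of what remains are shown to be cycles or single nodes (Lemma~3).
The problem is solved on each cycle by Lyapunov's theorem (Lemma~1). Finally,
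these solutions are rescaled and joined along a topological ordering (Lemma~2
and Proposition~2).

\paragraph*{Contributions}
We prove the same theorem, under the same hypotheses, without these
intermediate results. The last three stages above serve to build a
\emph{positive definite} solution of the tight inequalities. Our observation
is that none is needed. The optimal matrices are already positive definite, so
they can be perturbed in any symmetric direction. Finding a direction that
loosens all tight edges is then a matter of solving a square linear system,
and the rank--nullity theorem does the rest.

\paragraph*{Related work}
The closest precursor of the theorem is due to Philippe, Essick, Dullerud and
Jungers~\cite[Theorem~3.8]{philippe}, who treat tight edges that form one
simple cycle. They also delete the other edges, and then apply an accuracy
bound derived from John's ellipsoid theorem.

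Legat, Parrilo and Jungers~\cite[Theorems~2 and~4]{legat} bound the
conservatism of the method, for strongly connected graphs, by the entropy of
the graph or of the support of a dual certificate. Following Parrilo and
Jadbabaie~\cite{parrilo}, they obtain positive solutions as limits of an
affine iteration. Our operator $T$ is the linear part of such an iteration on
the tight edges; operators of this kind were also used by Blondel and
Nesterov~\cite{blondel}. Perturbing an optimum until all constraints are
strict is a standard device. It appears in the proof
of~\cite[Proposition~1]{ninite}, where one moves toward a feasible solution of
the reduced problem. What we add is the use of a direction with no sign
constraint, which lets a dimension count replace the construction of that
solution.

\paragraph*{Outline}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:operator}
introduces the tight operator and proves the certificate.
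Section~\ref{sec:complements}, on which the proof does not depend, recovers
the by-products of the original argument.

\paragraph*{Notations}
We write $\Mset$ for $\{1,\dots,M\}$. For a square matrix $A$, $\|A\|$ is the
spectral norm and $\rho(A)$ is the spectral radius. The symbols $\succeq$ and
$\succ$ refer to the semidefinite order on real symmetric matrices.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Problem: growth rate under arbitrary switching}

Throughout, $\cA=\{A_1,\dots,A_M\}\subset\R^{n\times n}$ is fixed. For a word
$\sigma=(i_1,\dots,i_k)\in\Mset^k$, let
$A_\sigma\coloneqq A_{i_k}\cdots A_{i_1}$. The JSR of $\cA$ is
\begin{equation}\label{eq:jsr}
\rho(\cA)\coloneqq\lim_{k\to\infty}m_k^{1/k},
\qquad
m_k\coloneqq\max_{\sigma\in\Mset^k}\|A_\sigma\|.
\end{equation}

\subsection{Upper bounds from path-complete graphs}

By a graph we mean a pair $G=(S,E)$ with $S$ finite and
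$E\subseteq S\times S\times\Mset$. The edge $(a,b,i)$ leaves $a$, enters $b$
and carries the label $i$. Paths may repeat nodes and edges.

\begin{definition}[Path-complete graph~\cite{ahmadi}]
A graph is \emph{path-complete} if every nonempty finite word over $\Mset$ is
the sequence of labels of one of its paths.
\end{definition}

Each graph gives rise to the following program.

\begin{problem}\label{prob}
Given $G=(S,E)$, minimize $\gamma\ge0$ over all $\gamma$ and all families
$P=\{P_a\}_{a\in S}$ of symmetric matrices such that
\begin{align*}
\gamma^2P_a-A_i^\top P_bA_i&\succeq0 && \forall(a,b,i)\in E,\\
P_a&\succ0 && \forall a\in S.
\end{align*}
\end{problem}

Its infimum is written $\gamma^\star(G)$. The next bound is well known. We
include the usual argument (see, e.g., \cite[Proposition~2.2]{philippe}) to
keep the paper self-contained.

\begin{theorem}[{\cite[Theorem~2.4]{ahmadi}}]\label{thm:upper}
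If $G$ is path-complete, then $\rho(\cA)\le\gamma^\star(G)$.
\end{theorem}

\begin{proof}
Let $(\gamma,P)$ be feasible, and choose $\alpha,\beta>0$ with
$\alpha I\preceq P_a\preceq\beta I$ for all $a$. Any $\sigma\in\Mset^k$ labels
a path, say from $a$ to $b$. Chaining the constraints along it gives
\[
\alpha A_\sigma^\top A_\sigma
\preceq A_\sigma^\top P_bA_\sigma
\preceq\gamma^{2k}P_a
\preceq\beta\gamma^{2k}I .
\]
Hence $m_k\le\sqrt{\beta/\alpha}\,\gamma^k$, and $\rho(\cA)\le\gamma$
by~\eqref{eq:jsr}.
\end{proof}

\section{THE TIGHT OPERATOR}\label{sec:operator}

In this section, we encode the tight edges in a linear map. We then prove the
certificate by showing that a nonzero optimal value is the square root of one
of its eigenvalues.

\subsection{Definitions and a norm estimate}

\begin{definition}[Tight subgraph~\cite{ninite}]
Let $(\gamma,P)$ be feasible for Problem~\ref{prob} on $G=(S,E)$. An edge
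$(a,b,i)\in E$ is \emph{tight} if the smallest eigenvalue of
$\gamma^2P_a-A_i^\top P_bA_i$ is zero. The set $\tilde E$ of tight edges
defines the \emph{tight subgraph} $\tilde G=(S,\tilde E)$.
\end{definition}

On every other edge of $G$, this matrix is positive definite.

Let $\cX$ be the finite-dimensional real vector space of \emph{all} families
$X=\{X_a\}_{a\in S}$ of symmetric $n\times n$ matrices, with the norm
$\|X\|\coloneqq\max_a\|X_a\|$.

\begin{definition}[Tight operator]
Suppose that at most one tight edge leaves each node. The \emph{tight
operator} is the linear map $T:\cX\to\cX$ given by
\[
(TX)_a\coloneqq
\begin{cases}
A_i^\top X_bA_i & \text{if }(a,b,i)\in\tilde E,\\
0 & \text{if no tight edge leaves }a.
\end{cases}
\]
\end{definition}

By induction on $k\ge1$, each component of $T^kX$ is either zero or of the
form $A_\sigma^\top X_bA_\sigma$ with $\sigma\in\Mset^k$ and $b\in S$.
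Therefore
\begin{equation}\label{eq:norm}
\|T^kX\|\le m_k^2\,\|X\|.
\end{equation}

\subsection{Proof of the optimality certificate}

We are ready for the main theorem.

\begin{theorem}[{\cite[Theorem~4]{ninite}}]\label{thm:main}
Let $G$ be path-complete, and let $(\gamma,P)$ be an optimal solution of
Problem~\ref{prob} on $G$. If at most one edge of the associated tight
subgraph leaves each node, then $\gamma^\star(G)=\rho(\cA)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, it suffices to show $\gamma\le\rho(\cA)$, and we
may assume $\gamma>0$.

Suppose that some $X\in\cX$ solves the linear system
\begin{equation}\label{eq:system}
\gamma^2X_a-(TX)_a=I\qquad\forall a\in S,
\end{equation}
and let $Q\coloneqq P+\varepsilon X$ with $\varepsilon>0$. On each tight edge
$(a,b,i)$,
\[
\gamma^2Q_a-A_i^\top Q_bA_i
=\gamma^2P_a-A_i^\top P_bA_i+\varepsilon I\succ0 .
\]
The other matrix inequalities, including $P_a\succ0$, are strict at $P$ and
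finite in number, so they are strict at $Q$ for small $\varepsilon$. All
constraints are then strict at $(\gamma,Q)$, and they still hold after a small
decrease of $\gamma$. This contradicts optimality.

Thus the linear map $\gamma^2\,\mathrm{id}-T:\cX\to\cX$ is not surjective. By
the rank--nullity theorem it is not injective, so $TY=\gamma^2Y$ for some
nonzero $Y\in\cX$. Now~\eqref{eq:norm} gives
\[
\gamma^{2k}\|Y\|=\|T^kY\|\le m_k^2\,\|Y\|\qquad\forall k\ge1 .
\]
Hence $\gamma\le m_k^{1/k}$ for all $k$, and $\gamma\le\rho(\cA)$
by~\eqref{eq:jsr}.
\end{proof}

\begin{remark}
The proof explains the hypothesis. Loosening every tight constraint by
$\varepsilon I$ takes one matrix equation per tight edge, and there is one
matrix unknown per node. The hypothesis assigns distinct nodes to distinct
tight edges, so these equations fit into the square system~\eqref{eq:system}.
Neither $X$ nor $Y$ is required to be semidefinite.
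\end{remark}

\section{CYCLES AND SUPPORT SETS}\label{sec:complements}

The proof of Theorem~\ref{thm:main} is complete. The argument
of~\cite{ninite} yields somewhat more than the theorem states, and in this
section we check that this extra information is not lost.

\subsection{A cycle attaining the JSR}

The eigenvector $Y$ locates a periodic switching signal of maximal growth.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, let $\gamma>0$. Then $\tilde G$
contains a directed cycle whose word of labels $\sigma\in\Mset^k$ satisfies
$\rho(A_\sigma)^{1/k}=\rho(\cA)$.
\end{proposition}

\begin{proof}
Take $Y\ne0$ with $TY=\gamma^2Y$. If $Y_a\ne0$, then $(TY)_a\ne0$, so a tight
edge leads from $a$ to a node $b$ with $Y_b\ne0$. Following these edges until
a node repeats, we find a cycle based at a node $c$ with $Y_c\ne0$. Let
$\sigma\in\Mset^k$ be its word of labels. For all $j\ge1$,
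\[
\gamma^{2kj}Y_c=(T^{kj}Y)_c=(A_\sigma^j)^\top Y_cA_\sigma^j ,
\]
so $\gamma^{kj}\le\|A_\sigma^j\|\le m_{kj}$. Taking $(kj)$th roots and using
Gelfand's formula $\|A_\sigma^j\|^{1/j}\to\rho(A_\sigma)$, we obtain
$\gamma\le\rho(A_\sigma)^{1/k}\le\rho(\cA)=\gamma$.
\end{proof}

\subsection{Other sets of edges}

A set $F\subseteq E$ is a \emph{support set} if Problem~\ref{prob} has the
same infimum on $(S,F)$ as on $G$. It is noted in~\cite[Remark~1]{ninite} that
support sets can replace the tight edges, which matters when the infimum is
not attained. Moreover, the proof given there only needs each strongly
connected component of $(S,F)$ to be a cycle or a single node without a loop.

Under that condition, a path of length $k$ in $(S,F)$ is determined by its
first node, by the at most $|S|-1$ edges on which it changes component, and by
the positions of these edges. The number of such paths is therefore bounded by
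a polynomial in $k$. Both variants are thus covered by the next statement,
whose proof uses the series behind~\cite[Theorem~2]{legat}.

\begin{proposition}
Let $G=(S,E)$ be path-complete, and let $F$ be a support set or the set of
tight edges of an optimal solution. If the number $N_k$ of paths of length $k$
in $(S,F)$ is bounded by a polynomial in $k$, then
$\gamma^\star(G)=\rho(\cA)$.
\end{proposition}

\begin{proof}
Fix $\gamma>\rho(\cA)$ and define
\[
X_a\coloneqq\sum_{\pi}\gamma^{-2|\pi|-2}A_\pi^\top A_\pi .
\]
Here $\pi$ ranges over the paths of $(S,F)$ that start at $a$, $|\pi|$ is the
length of $\pi$, and $A_\pi$ is the product given by its labels. The empty
path is included, with $A_\pi=I$, so $X_a\succ0$. The series converges because
$\sum_kN_km_k^2\gamma^{-2k}<\infty$ by the root test. For $(a,b,i)\in F$,
keeping only the empty path and the paths that begin with this edge gives
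\[
\gamma^2X_a\succeq I+A_i^\top X_bA_i .
\]

If $F$ is a support set, feasibility of $(\gamma,X)$ on $(S,F)$ shows that
$\gamma^\star(G)\le\gamma$ for every $\gamma>\rho(\cA)$. If $F$ is the set of
tight edges of an optimal solution $(\gamma^\star(G),P)$ and
$\gamma^\star(G)>\rho(\cA)$, take $\gamma=\gamma^\star(G)$. Then
$P+\varepsilon X$ contradicts optimality, as in the proof of
Theorem~\ref{thm:main}. In both cases $\gamma^\star(G)\le\rho(\cA)$, and
Theorem~\ref{thm:upper} gives equality.
\end{proof}

\section{CONCLUSION}

We derived the optimality certificate of Ninite and Jungers from the
definition of the JSR and the rank--nullity theorem. When at most one tight
edge leaves each node, the square of a nonzero optimal value must be an
eigenvalue of the tight operator, and such an eigenvalue cannot exceed the
square of the JSR. The argument concerns the stopping rule of the lifting
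algorithm of~\cite{ninite}. It does not address whether that algorithm
terminates or converges.

\end{document}
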